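# The Sample Cost of Beating 1−1/e in Linear Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear submodular maximization, the objective is an unknown nonnegative combination of $d$ known submodular functions, and it is observed through noisy marginal gains. Since the basis is known, the ratio $1-1/e$ looks like a purely computational limit. We ask how many samples it takes to do better when computation is free.

The answer is governed by locally decodable codes. Suppose each basis function is a sum of submodular terms on at most $q$ elements. At constant accuracy per selected element, the worst-case number of samples per basis function needed to find a near-optimal set of size $\kappa$ is the largest dimension of a $q$-query locally decodable code of length $\kappa$. This holds up to logarithmic factors and constant changes in the code parameters.

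We also show that $1-1/e$ is an exact statistical threshold. For every larger ratio there are instances with constant $q$ that need $\Theta(d^2)$ samples, although $d^{1+o(1)}$ samples give $1-1/e$.

## 1 Introduction

Many selection problems, from summarization to recommendation, have objectives with diminishing returns. Write $\Delta f(S,a)=f(S\cup\{a\})-f(S)$. The function $f$ is monotone if these marginal gains are nonnegative, and submodular if they do not increase as $S$ grows. Under a cardinality constraint, the best ratio attainable with polynomially many evaluations of such a function is $1-1/e$ (Nemhauser and Wolsey, 1978).

In recommendation, evaluating $f$ means experimenting on a user. Yue and Guestrin (2011) therefore modeled $f$ as a combination of known topic functions with unknown weights. Chen and Crawford (2024) studied the pure exploration version of this model, and gave greedy algorithms that reach $(1-1/e)\mathrm{OPT}-\epsilon$. We use their model, with $\gamma=\epsilon/\kappa$ and a variable ratio $\alpha$.

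**Definition 1 (Linear submodular maximization).** We are given a universe $U$ of size $n$, a budget $\kappa\le n$, and monotone submodular functions $\mathbf F=(F_1,\dots,F_d)$. The objective is $f=\sum_iw_iF_i$ for an unknown $\mathbf w\ge0$. A *sample* reveals $\Delta f(S,a)$, for $S$ and $a$ of our choice, plus independent centered $R$-sub-Gaussian noise. A set is *feasible* if it has at most $\kappa$ elements, and $\mathrm{OPT}$ is the largest value of a feasible set. A feasible $S$ is an *$(\alpha,\gamma)$-solution* if $f(S)\ge\alpha\,\mathrm{OPT}-\gamma\kappa$.

Samples are the scarce resource here, and a platform may be willing to run an exact solver offline. This raises a question: *how many more samples does it take to improve on $1-1/e$?*

For fixed $R$ and $\gamma$, standard tools reach $1-1/e$ with $O(d\log n)$ samples. Treating every feasible set as an arm of a linear bandit reaches ratio one with $O(d\min\{d,\kappa\log n\})$ samples. We determine what controls the gap between these bounds. The relevant parameter is the *locality* $q$, the number of elements that can interact in one term of a basis function.

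Our contributions are the following.

1. We give an algorithm for $(1,\gamma)$-solutions whose sample complexity is nearly $d$ times the largest dimension of a $q$-query locally decodable code (LDC) of length $O(\kappa)$. This gives $O(d\log n\log^2d)$ samples for $q=2$ and $\tilde O(d\kappa^{1-2/q})$ for $q\ge3$.
2. We prove a converse with the same $q$. Three-way interactions can already force $\Omega(d^2)$ samples when $\log n=d^{o(1)}$. An overhead polynomial in $\kappa$ occurs if and only if $q$-query LDCs of polynomial length exist.
3. We show that the jump from $d^{1+o(1)}$ to $d^2$ samples occurs immediately above $1-1/e$, even at constant locality.

### 1.1 Related Work

Singla et al. (2016) studied noisy submodular maximization without linear structure, and Tajdini et al. (2024) proved regret lower bounds in that setting. Chen and Crawford (2024) exploit linearity through best-arm identification (Soare et al., 2014; Xu et al., 2018). Katz-Samuels et al. (2020) and Maiti et al. (2026) study how the geometry of a given arm set affects pure exploration. Our question is which geometries submodular bases can produce.

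The classical barriers at $1-1/e$ rely on computational hardness (Feige, 1998) or on hiding a set inside an unknown function (Nemhauser and Wolsey, 1978; Vondrák, 2013). Our lower bounds allow unlimited computation and a fully known basis. Our construction at the threshold starts from the flattened single peak of Mirrokni et al. (2008) and Vondrák (2013). Dobzinski and Vondrák (2013) planted many peaks, arranged so that no set is close to two of them. We must allow several peaks to be active at once.

The closest idea to our equivalence is due to Briët, Dvir and Gopi (2017). They characterize LDCs by the failure of uniform convergence for smooth functions on the Boolean cube. We borrow their step of turning a shattered family of functions into decoders. Their results involve neither submodularity nor adaptive noisy queries. To our knowledge, LDCs have not previously been connected to submodular bandits.

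## 2 Preliminaries

We assume $F_i(\emptyset)=0$, $F_i(\{a\})\le1$ and $\|\mathbf w\|_1\le1$, as in the recommendation example of Chen and Crawford. Thus $\mathrm{OPT}\le\kappa$. Constant $\gamma$ means constant relative accuracy when $\mathrm{OPT}=\Theta(\kappa)$, which holds in all our hard instances. We write $f(a)$ for $f(\{a\})$ and take $\gamma\in(0,1)$.

### 2.1 Motivating application: coverage with bounded overlap

Suppose topic $i$ consists of weighted facts, and $F_i(S)$ is the weight of the facts mentioned by some article in $S$. Then $F_i$ is a *coverage function*:
$$F_i(S)=\sum_{e\subseteq U}\lambda_{i,e}\,\mathbf 1[S\cap e\ne\emptyset],\qquad\lambda_{i,e}\ge0 .$$
It has *frequency* $q$ if $\lambda_{i,e}=0$ whenever $|e|>q$. This is a special case of the following notion.

**Definition 2.** A function is *$q$-local* if it is a sum of monotone submodular functions that vanish at $\emptyset$ and each depend on at most $q$ elements.

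Let $N_q(n,\kappa,d,\gamma)$ be the least $T$ with the following property. For every $q$-local basis, some algorithm takes at most $T$ samples and, for every $\mathbf w$, returns a $(1,\gamma)$-solution with probability at least $2/3$.

### 2.2 Locally decodable codes

A *test* on $\{\pm1\}^m$ is a random pair $(e,\psi)$, where $e\subseteq[m]$ and $\psi:\{\pm1\}^e\to[-1,1]$. It *reads* the positions in $e$, and its *value* at $x$ is $p(x)=\mathbb E\,\psi(x_e)$.

**Definition 3.** A map $\mathcal C:\{\pm1\}^k\to\{\pm1\}^m$ is a *$(q,\eta)$-code* if, for each $i\in[k]$, there is a test with value $p_i$, called the $i$-th decoder, such that:

- it reads at most $q$ positions;
- it reads each position with probability at most $q/m$;
- $\theta_i\,p_i(\mathcal C(\theta))\ge\eta$ for all $\theta$.

Let $K_q(m,\eta)$ be the largest dimension $k$ of such a code of length at most $m$.

These are the smooth codes of Katz and Trevisan (2000). For constant $q$ and $\eta$, they are equivalent to binary nonadaptive $q$-query LDCs with constant error tolerance and advantage, of the same length and dimension. We use the following bounds for fixed $q$ and $\eta$.

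- $K_2(m,\eta)=\Theta(\log m)$, by the Hadamard code and Kerenidis and de Wolf (2004).
- $K_q(m,\eta)=\tilde O(m^{1-2/q})$ for $q\ge3$ (Kerenidis and de Wolf, 2004; Alrabiah et al., 2023; Basu et al., 2024; Janzer and Manohar, 2024).
- For some absolute $\eta>0$, there are $(3,\eta)$-codes of length $\exp(\exp(O(\sqrt{\log k\log\log k})))$ (Efremenko, 2012).

Improved constructions have recently been reported (arXiv:2612.15483). As far as we know, the existence of constant-query LDCs of polynomial length remains open.

### 2.3 Estimation of the weight vector

We use a standard fact from optimal design, which is proved in Appendix D.

**Lemma 1.** For any $N\ge2d$, there are $N$ nonadaptive samples giving an estimate $\hat f=\mathbf F^\top\hat{\mathbf w}$ in which the error of every marginal gain is centered and $R\sqrt{2d/N}$-sub-Gaussian. If $\mathcal S$ is a fixed family of sets and also $N\ge4R^2d\,\tau^{-2}\log(2|\mathcal S|/\delta)$, then with probability at least $1-\delta$,
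$$|\hat f(S)-f(S)|\le\tau|S|\quad\text{for all }S\in\mathcal S .$$

## 3 The Prune-and-Cover Algorithm

**Algorithm overview.** The algorithm first discards all but $O(q\kappa/\gamma)$ elements. It then lists representatives of the remaining feature vectors $\mathbf F(S)$ and compares only those. The list is found by exhaustive search, using the basis oracles alone.

> **Algorithm 1: Prune and Cover (PC)**
>
> **Input:** $q,\gamma,\delta$
>
> 1. Use Lemma 1 to estimate every $f(a)$ within $\gamma/8$, with total failure probability $\delta/2$.
> 2. Let $V$ consist of the $m=\min\{n,\kappa+\lceil4q\kappa/\gamma\rceil\}$ elements with the largest estimates.
> 3. Find a smallest family $\mathcal N$ of feasible subsets of $V$ such that every feasible $S\subseteq V$ has some $S'\in\mathcal N$ with $\|\mathbf F(S)-\mathbf F(S')\|_\infty\le\gamma\kappa/4$.
> 4. With fresh samples, estimate $f$ on $\mathcal N$ within $\gamma\kappa/8$, with total failure probability $\delta/2$.
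> 5. **Return** the member of $\mathcal N$ with the largest estimate.

**Technical challenges.** The cost depends on $\log|\mathcal N|$, and counting subsets only bounds this by $O(\kappa)$ for fixed $q$ and $\gamma$. We use the fact that a large $\mathcal N$ lets us make many basis functions high or low in any pattern by choosing $S$. View that pattern as a message and $S$ as its encoding. Locality lets us estimate $F_i(S)$ from $q$ membership queries to $S$. The bound on singleton values spreads those queries evenly. The basis functions are therefore the decoders of a code.

**Theoretical guarantees.** The proof of the following theorem is in Appendix A.

**Theorem 1.** Suppose the basis is $q$-local, and let $K=K_q\big(6q\kappa/\gamma,\ \gamma^2/(192q)\big)$. Then:

1. With probability at least $1-\delta$, PC returns $S$ with $f(S)\ge\mathrm{OPT}-\gamma\kappa$.
2. The number of samples taken by PC is
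$$O\!\left(\Big(1+\frac{R^2}{\gamma^2}\Big)\,d\,\Big(\log\frac n\delta+K\log^2\frac{2d}{\gamma}\Big)\right).$$

## 4 Lower Bounds from Locally Decodable Codes

We now show that the dependence on codes is unavoidable. We place the message in the weights and turn the decoders into coverage functions. Any near-optimal set then reveals a constant amount of information per message bit. The proofs for this section are in Appendix B.

**Theorem 2.** For every $q\ge2$ and $\eta\in(0,1]$ there is $c>0$ such that the following hold whenever $\gamma\le c$, $n\ge2\kappa$ and $1/c\le k\le d$.

1. If $k\le K_q(\kappa,\eta)$, then $N_q(n,\kappa,d,\gamma)\ge cR^2k^2/\gamma^2$.
2. If $k\le K_q(\kappa/d,\eta)$, then $N_{2q}(n,\kappa,d,\gamma)\ge cR^2dk/\gamma^2$.

The hard instances use Gaussian noise and coverage functions of frequency $q$ and $2q$, respectively.

The first statement preserves the locality exactly. The second recovers the product form of Theorem 1 when $d$ is much larger than the dimension of the code.

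**Corollary 3.** Fix $q\ge2$, $R>0$, $\eta\in(0,1]$ and a sufficiently small $\gamma$. For large $\kappa$ and $n\ge2\kappa$,
$$\Omega\big(K_q(\kappa,\eta)\big)\ \le\ \max_{d\le\kappa}\frac{N_q(n,\kappa,d,\gamma)}{d}\ \le\ O\!\left(K_q\Big(\frac{6q\kappa}{\gamma},\frac{\gamma^2}{192q}\Big)\log^2n\right).$$
Moreover, $N_2=O(d\log n\log^22d)$, and $N_q=\tilde O(d\kappa^{1-2/q})$ for $q\ge3$. There are sizes $n=2\kappa=\exp(d^{o(1)})$ at which $N_3=\Omega(d^2)$.

So with pairwise interactions, near-optimality costs only logarithmic factors over $d$, while with three-way interactions it can cost a further factor of $d$. The next corollary identifies when the overhead can be polynomial in the budget.

**Corollary 4.** Fix $R>0$. Say that a class of bases has *polynomial overhead* if there are $\gamma,c>0$ such that, for infinitely many $\kappa$, some basis in the class with $n=2\kappa$ and $d\le\kappa$ needs $d\kappa^c$ samples for a $(1,\gamma)$-solution.

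1. For each $q\ge2$, the $q$-local bases have polynomial overhead if and only if there is an infinite family of $q$-query LDCs of polynomial length.
2. Coverage bases of unrestricted frequency have polynomial overhead if and only if such a family exists for some constant $q$.

## 5 The Threshold at 1−1/e

It remains to find the ratio at which the extra cost appears. As a benchmark, we first record what Lemma 1 and the online greedy method of Streeter and Golovin (2008) give.

**Proposition 5.** For every basis, $O((1+R^2)\gamma^{-3}d\log2n)$ samples suffice to find a $(1-1/e,\gamma)$-solution with probability at least $2/3$.

No larger ratio admits such a bound.

**Theorem 6.** For every $\alpha\in(1-1/e,1]$ there are constants $q$ and $c>0$ with the following property. For all $\gamma\le c$ and $d\ge1/c$, there is a basis on which finding an $(\alpha,\gamma)$-solution with probability $2/3$ requires $cR^2d^2/\gamma^2$ samples. The basis can be chosen to satisfy either one of these conditions:

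1. It is $q$-local, and $n\le\exp(\exp(O_\alpha(\sqrt{\log d\log\log d})))$.
2. It has $n=O_\alpha(d)$.

The proofs are in Appendix C. For fixed $R$ and $\gamma$, the order $d^2$ is tight. Indeed, Steps 3–5 of PC with $V=U$ work for any basis, and $|\mathcal N|\le\lceil4/\gamma\rceil^d$. Hence ratio $\alpha$ costs $\Theta(d^2)$ samples on these instances. Ratio $1-1/e$ costs at most $d^{1+o(1)}$ on the first family and $O(d\log d)$ on the second.

**Scope.** Our equivalence concerns constant $\gamma$, and we do not determine the optimal dependence on $\gamma$. Theorem 2 accepts any code, whereas Theorem 6 uses particular ones. The lower bounds are for marginal-gain feedback. Their bases do not have the special product form used in the experiments of Chen and Crawford.

# Appendix

## A Appendix for Section 3

We first show that pruning is safe, by an exchange argument similar to that of Skowron (2017). We then bound $|\mathcal N|$.

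**Lemma 2.** If Step 1 succeeds, some feasible subset of $V$ has value at least $\mathrm{OPT}-\gamma\kappa/2$.

*Proof.* We may assume $V\neq U$. The function $f$ is $q$-local, so write $f=\sum g$ accordingly. For any set $S'$, the quantity $g(a)-\Delta g(S',a)$ vanishes outside the support of $g$. By monotonicity it is at most $g(S')$. Thus, for feasible $S'$,
$$\sum_{a\in V\setminus S'}\big(f(a)-\Delta f(S',a)\big)\le qf(S')\le q\kappa .$$
Since $|V\setminus S'|\ge4q\kappa/\gamma$, some $a\in V\setminus S'$ has $\Delta f(S',a)\ge f(a)-\gamma/4$.

Start from an optimal set and remove an element $o\notin V$, which loses at most $f(o)$. Add an element $a$ as above. The choice of $V$ gives $f(a)\ge f(o)-\gamma/4$, so the exchange loses at most $\gamma/2$. At most $\kappa$ exchanges are needed. ∎

A set $Y\subseteq[0,1]^d$ *$\tau$-shatters* $I\subseteq[d]$ if there are levels $t_i\in[0,1]$ such that, for each $\theta\in\{\pm1\}^I$, some $y\in Y$ satisfies $\theta_i(y_i-t_i)\ge\tau$ for all $i\in I$. We use the following theorem.

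**Covering theorem** (Alon et al., 1997). Let $\tau\in(0,1)$. If $Y$ $\tau$-shatters no set of size greater than $D$, then $Y$ contains an $8\tau$-cover of itself in $\ell_\infty$ of size $\exp(O((1+D)\log^2(2d/\tau)))$.

**Lemma 3.** Let the basis be $q$-local, let $|V|=m\ge\kappa$, and let $Y=\{\mathbf F(S)/\kappa:S\subseteq V\text{ feasible}\}$. If $Y$ $\tau$-shatters $I$, then $|I|\le K_q(m,\tau\kappa/m)$.

*Proof.* Encode $\theta$ by the $\pm1$ indicator vector of a set $S_\theta\subseteq V$ that witnesses the pattern $\theta$. Fix $i\in I$ and write $F_i=\sum g$ on $V$. For each term $g$, order the elements of positive singleton value so that $g(a_1)\ge\dots\ge g(a_r)$, where $r\le q$. Telescoping gives $g(S)=\sum_jg(a_j)h_{g,j}(S)$, where
$$h_{g,j}(S)=\frac{g(S\cap\{a_1,\dots,a_j\})-g(S\cap\{a_1,\dots,a_{j-1}\})}{g(a_j)}\in[0,1].$$

The decoder chooses $(g,j)$ with probability $g(a_j)/m$, reads $a_1,\dots,a_j$, and sets $h=h_{g,j}(S)$. These probabilities sum to $\sum_{a\in V}F_i(a)/m\le1$. With the remaining probability it reads nothing and sets $h=0$. It outputs $h-t_i\kappa/m\in[-1,1]$.

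The value of this test at $S_\theta$ is $(F_i(S_\theta)-t_i\kappa)/m$, whose product with $\theta_i$ is at least $\tau\kappa/m$. By the chosen order, an element $a$ is read with probability at most $\sum_gq\,g(a)/m\le q/m$. ∎

### A.1 Proof of Theorem 1

Both estimation steps succeed with probability at least $1-\delta$. In that case pruning loses at most $\gamma\kappa/2$. Passing to $\mathcal N$ loses at most $\gamma\kappa/4$, because $\|\mathbf w\|_1\le1$. The final comparison loses at most $2\gamma\kappa/8$. This proves the first statement.

Apply Lemma 3 and the covering theorem with $\tau=\gamma/32$. Since $m\le6q\kappa/\gamma$, we have $\tau\kappa/m\ge\gamma^2/(192q)$. Also $K\ge1$. Hence $\log|\mathcal N|=O(K\log^2(2d/\gamma))$, and Lemma 1 gives the second statement. ∎

## B Appendix for Section 4

### B.1 Learning hidden labels

All our lower bounds use a basis $\{F_{i,s}:i\in[k],\,s\in[M]\}$ and Gaussian noise of variance $R^2$. The objective is
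$$f_\theta=\frac1k\sum_{i=1}^kF_{i,\theta_i},\qquad\theta\text{ uniform in }[M]^k .$$
Larger values of $n$ and $d$ are reached by adding null elements and zero functions. The next lemma is a variant of the usual coordinatewise argument for linear bandits (see Shamir, 2015).

**Lemma 4.** Suppose that, for all $i,S,a$, the variance of $\Delta F_{i,s}(S,a)$ over uniform $s$ is at most $v$. Let $\phi_{i,s}$ map feasible sets to $[-1,1]$, with $\sum_s\phi_{i,s}=0$. Suppose an algorithm takes at most $T$ samples and outputs $\hat S$ such that
$$Z:=\frac1k\sum_i\phi_{i,\theta_i}(\hat S)\ge\tau>0$$
with probability at least $2/3$. If $k\ge3/\tau^2$, then $T\ge k^2R^2\tau^2/(9v)$.

*Proof.* Let $\rho(z)=\min\{1,\max\{0,z/\tau\}\}$ and $Z_i=Z-\phi_{i,\theta_i}(\hat S)/k$. Since $\rho$ is $(1/\tau)$-Lipschitz,
$$\tau\Pr[Z\ge\tau]\le\mathbb E[Z\rho(Z)]\le\frac1k\sum_i\mathbb E\big[\phi_{i,\theta_i}(\hat S)\rho(Z_i)\big]+\frac1{k\tau}.$$

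Fix $i$ and all labels other than $\theta_i$. Then $Z_i$ is a function of $\hat S$ alone. Let $\mathbb P_s$ be the law of the run when $\theta_i=s$. Let $\mathbb P_0$ be its law when $F_{i,\theta_i}$ is replaced by $\frac1M\sum_sF_{i,s}$. The chain rule gives
$$\frac1M\sum_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\frac{Tv}{2k^2R^2}.$$
We also have $\sum_s\mathbb E_0[\phi_{i,s}(\hat S)\rho(Z_i)]=0$. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_s\mathbb E_s\big[\phi_{i,s}(\hat S)\rho(Z_i)\big]\le\frac{\sqrt{Tv}}{kR}.$$
Therefore $2/3\le\sqrt{Tv}/(kR\tau)+1/3$. ∎

### B.2 From tests to coverage functions

Let $U=[\kappa]\times\{\pm1\}$. For $x\in\{\pm1\}^\kappa$, write $S_x=\{(j,x_j):j\in[\kappa]\}$. For $e\subseteq[\kappa]$ and $y\in\{\pm1\}^e$, define
$$I_{e,y}(S)=\mathbf 1\big[(j,-y_j)\notin S\text{ for all }j\in e\big].$$
Then $1-I_{e,y}$ is a coverage function of frequency $|e|$, and $I_{e,y}(S_x)=\mathbf 1[x_e=y]$. We extend the value $p$ of a test to all sets by
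$$\tilde p(S)=\mathbb E\sum_y\psi(y)I_{e,y}(S),$$
so that $\tilde p(S_x)=p(x)$.

**Lemma 5.** Let $r\ge2$ and $\zeta\in(0,1]$. Suppose we have tests with values $p_{i,s}$, each reading at most $r$ positions, and reading any given position with probability at most $4r/\kappa$. Suppose the law of the set read does not depend on $s$, and that:

- (a) $\sum_s(\kappa\,\Delta\tilde p_{i,s}(S,a))^2\le C_0$ for all $i,S,a$;
- (b) $\frac1M\sum_sp_{i,s}(x)\le\zeta/4$ for all $i,x$;
- (c) for each $\theta$, some $x$ has $p_{i,\theta_i}(x)\ge\zeta$ for all $i$.

Put $\Lambda=r2^{r+1}$. If $\gamma\le\zeta/(8\Lambda)$ and $k\ge192/\zeta^2$, then some basis of $Mk$ coverage functions of frequency $r$ needs
$$\frac{Mk^2R^2\zeta^4}{2304\,C_0\gamma^2}$$
samples for a $(1,\gamma)$-solution.

*Proof.* Let $\beta=8\Lambda\gamma/\zeta\le1$. Let $\mathrm{cov}(S)$ count the positions $j$ for which $S$ contains $(j,1)$ or $(j,-1)$. With the expectation taken over test $(i,s)$, define
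$$F_{i,s}(S)=\frac12\mathrm{cov}(S)+\frac{\kappa}{4\Lambda}\,\mathbb E\sum_y\big(1-\beta\psi(y)\big)\big(1-I_{e,y}(S)\big).$$
This is a coverage function of frequency $r$. The marginal gains of its second summand are at most
$$\frac{\kappa}{4\Lambda}\cdot\frac{4r}{\kappa}\cdot2^{r-1}\cdot2=\frac12 .$$
In particular, its singleton values are at most one.

We round any feasible $S$ to a set $S_{x(S)}$ as follows. Delete $(j,-1)$ at each position represented twice, and add $(j,1)$ at each position not represented. There are at least as many additions as deletions. Each deletion loses at most $1/2$ and each addition gains at least $1/2$. So rounding decreases no basis function.

For constants $c_{i,s}$, we have
$$F_{i,s}(S_x)=c_{i,s}+\frac{2\gamma\kappa}{\zeta}\,p_{i,s}(x).$$
By (c), every $(1,\gamma)$-solution $\hat S$ therefore satisfies $\frac1k\sum_ip_{i,\theta_i}(x(\hat S))\ge\zeta/2$. Set
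$$\phi_{i,s}(S)=\frac12\Big(p_{i,s}(x(S))-\frac1M\sum_{s'}p_{i,s'}(x(S))\Big).$$
By (b), success implies $Z\ge\zeta/8$.

Finally, $\Delta F_{i,s}$ equals $(2\gamma\kappa/\zeta)\Delta\tilde p_{i,s}$ plus a term independent of $s$. By (a), Lemma 4 applies with $v=4C_0\gamma^2/(\zeta^2M)$ and $\tau=\zeta/8$. ∎

### B.3 Proof of Theorem 2

We can lower the dimension of a code by fixing message bits. We can also stretch a code of length at most $m$ to length exactly $m$, by repeating it as often as possible and padding. The decoder then uses a random copy, and reads each position with probability at most $2q/m$.

*First statement.* Take a code of dimension $\lfloor k/2\rfloor$, stretched to length $\kappa$. Use the labels $s=\pm1$ and the tests $p_{i,s}=s\,p_i$. Lemma 5 applies with $r=q$, $M=2$, $\zeta=\eta$ and $C_0=2q^24^q$.

*Second statement.* Take a code of dimension $k'=\lfloor\eta^2k/8\rfloor$, which is at least two when $c$ is small. Let $M=2^b$ be the largest power of two not exceeding $d/k'$. Then $4/\eta^2\le M\le d/2$. Stretch the code to length $m=\lfloor\kappa/(2M)\rfloor$, and note that $m\ge\kappa/(4M)$.

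Reserve two disjoint groups of positions. Each consists of $M$ segments of length $m$, indexed by $u\in\mathbb F_2^b$. Identify the labels with $\mathbb F_2^b$ and put $\chi_s(u)=(-1)^{s\cdot u}$.

Test $(i,s)$ chooses independent uniform $u$ and $u'$. It runs decoder $i$ on segment $u$ of the first group and, independently, on segment $u'$ of the second. It outputs the product of the two results and $\chi_s(u)\chi_s(u')$. It reads at most $r=2q$ positions, each with probability at most $2q/(mM)\le4r/\kappa$.

Let $a_S(u)$ and $a'_S(u)$ be the extended values of decoder $i$ on the two segments indexed by $u$. Put $\hat a_S(s)=\mathbb E_u\chi_s(u)a_S(u)$, and define $\hat a'_S$ likewise. The indicators $I_{e,y}$ factor over the two groups, so
$$\tilde p_{i,s}(S)=\hat a_S(s)\,\hat a'_S(s).$$
We check the three conditions of Lemma 5 with $\zeta=\eta^2$.

- (a) Adding an element changes at most one of the two factors, by at most $q2^q/(mM)\le q2^{q+2}/\kappa$ for each $s$. Since $|a_S|,|a'_S|\le2^q$, Parseval's identity gives $C_0=(q2^{q+2})^24^q$.
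- (b) For $S=S_x$ we have $|a_S|,|a'_S|\le1$. Hence $\sum_sp_{i,s}(x)=\mathbb E_u\,a_S(u)a'_S(u)\le1\le M\zeta/4$.
- (c) Write the encoding of $(\chi_{\theta_i}(u))_{i\le k'}$ on both segments indexed by $u$. Both factors of $p_{i,\theta_i}$ are then at least $\eta$.

Since $Mk'\le d$ and $Mk'^2\ge dk'/2$, Lemma 5 gives the claim. ∎

### B.4 Proofs of Corollaries 3 and 4

Every code is injective, so $K_q(\kappa,\eta)\le\kappa$. Also $K_q(\kappa,\eta)\to\infty$, by the Hadamard code. The displayed bounds of Corollary 3 now follow from Theorem 2(1) with $d=k=K_q(\kappa,\eta)$, and from Theorem 1. Its other statements follow by inserting the bounds of Section 2.2 into the two theorems.

For Corollary 4, codes of polynomial length give polynomial overhead by Theorem 2(1), with $d=k$ and $\kappa$ equal to the length. These hard instances are coverage functions. Conversely, polynomial overhead for $q$-local bases forces $K\ge\kappa^{c-o(1)}$ in Theorem 1, for infinitely many $\kappa$. The corresponding codes have polynomial length.

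Now consider an arbitrary coverage basis with $n=2\kappa$. We have $\sum_e\lambda_{i,e}|e|=\sum_aF_i(a)\le2\kappa$. Take $q=\lceil128/\gamma\rceil$ and delete all terms with $|e|>q$. This changes each $F_i/\kappa$ by at most $\gamma/64$. So an index set that is $(\gamma/32)$-shattered by the original basis is $(\gamma/64)$-shattered by a $q$-local one. By Lemma 3, its size is at most $K_q(2\kappa,\gamma/128)$.

Hence Steps 3–5 of PC, run on the original basis with $V=U$, take $O(d\,K_q(2\kappa,\gamma/128)\log^2\kappa)$ samples. Polynomial overhead again gives codes of polynomial length. ∎

## C Appendix for Section 5

### C.1 Proof of Proposition 5

Put $\lambda=\gamma/(1+4R^2)$ and $T=\lceil8\log(2n)/(\lambda\gamma)\rceil$. Run $\kappa$ exponential-weights learners over $U$, each with rate $\lambda$, for $T$ rounds. In round $t$ they draw their elements independently. Let $S_{t,j}$ be the set of the first $j$ draws. Then use $2d$ fresh samples to form an estimate $\hat f_t$ by Lemma 1. Learner $j$ receives the gain $\Delta\hat f_t(S_{t,j-1},a)$ for every $a$.

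Condition on the past and on $S_{t,j-1}$. Let $\pi$ be the distribution of learner $j$, and let $g$ and $\hat g$ be its true and estimated gains. Since $g\in[0,1]^U$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\log\sum_a\pi(a)e^{\lambda\hat g(a)}\le\lambda\langle\pi,g\rangle+\frac{\lambda^2(1+4R^2)}{8}.$$
Summing over $t$ bounds the expected average regret against any fixed element by $\log n/(\lambda T)+\gamma/8\le\gamma/4$.

Let $y_j=\frac1T\sum_t\mathbb Ef(S_{t,j})$. Average the regret bound over an optimal set of size $\kappa$. Submodularity and monotonicity give
$$y_j-y_{j-1}\ge\frac{\mathrm{OPT}-y_{j-1}}{\kappa}-\frac\gamma4 .$$
Hence $y_\kappa\ge(1-1/e)\mathrm{OPT}-\gamma\kappa/4$.

Feasible values lie in $[0,\kappa]$. So for uniform $t$, the set $S_{t,\kappa}$ is a $(1-1/e,\gamma/2)$-solution with probability at least $\gamma/4$. Among $\lceil8/\gamma\rceil$ independent repetitions, one succeeds with probability at least $5/6$. Use Lemma 1 to estimate all the candidates within $\gamma\kappa/4$, with failure probability $1/6$, and return the best. ∎

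### C.2 A submodular function with many peaks

For $\sigma\in(0,1/10)$, put $L=\log(1/\sigma)$ and $J=\lceil4(L+2)/\sigma\rceil$.

**Lemma 6.** There is $\nu=\nu(\sigma)>0$ with the following property. Let $Q\ge1/\nu$, and let $\mathcal P$ be a family of $Q$-element subsets of a finite set $W$, with pairwise intersections of size at most $\nu Q$. Say that $S$ *touches* $P\in\mathcal P$ if $|S|\le LQ$ and $|S\cap P|\ge\sigma Q/2$.

Then every set touches fewer than $J$ members of $\mathcal P$. Moreover, there is a monotone submodular $G:2^W\to[0,1-\sigma]$ such that:

1. $G(P)=1-\sigma$ for all $P\in\mathcal P$;
2. $G(S)\le1-e^{-(1+\sigma)|S|/Q}$ whenever $S$ touches no member of $\mathcal P$;
3. $G(\emptyset)=0$ and $G(a)\le2/Q$ for all $a\in W$.

*Proof.* Take $\nu<\min\{\sigma/2,1/J^2\}$; we decrease it once more below. For $x\in[0,1/Q]^W$ write $x(A)=\sum_{a\in A}x_a$, and let $\Omega=\{x:x(W)\le L+2\}$.

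On $\Omega$, fewer than $J$ members satisfy $x(P)\ge\sigma/2$. Otherwise Bonferroni's inequality would give
$$x(W)\ge J\sigma/2-J^2\nu/2>L+2 .$$
This proves the claim about touching.

*Construction.* Let $h(z)=0$ on $[0,\sigma]$, and let $h(z)=-\log(1+\sigma-z)-(z-\sigma)$ on $[\sigma,1]$. Then $h'$ is nonnegative and Lipschitz, and $h''=(1+h')^2$ for $z>\sigma$. Fix a $C^2$ function $\chi:[0,1]\to[0,1]$ that is zero on $[0,\sigma/2]$ and one on $[\sigma,1]$. Define
$$\Gamma(x)=\sum_{\{P,P'\}}\chi(x(P))\,\chi(x(P'))\,x(P\cap P')^2,$$
$$H(x)=(1+\sigma)x(W)+\sum_Ph(x(P))-\Gamma(x),$$
where the first sum is over unordered pairs of distinct members. The term $\Gamma$ restores submodularity where active peaks overlap.

*Derivatives.* Subscripts denote partial derivatives. Fix $a\ne b$ and $x\in\Omega$. The gradient of $H$ is Lipschitz, so we may ignore points where some $P\ni a,b$ has $x(P)=\sigma$. Let $N$ count the members $P\ni a,b$ with $x(P)>\sigma$, and let $y$ be the sum of $h'(x(P))$ over these members.

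Fewer than $J^2$ pairs contribute to the derivatives of $\Gamma$. Every term of $\Gamma_a$ and $\Gamma_{ab}$ retains a factor $x(P\cap P')\le\nu$, except for the following nonnegative terms of $\Gamma_{ab}$:
$$2\chi(x(P))\chi(x(P'))\,\mathbf 1[a,b\in P\cap P'].$$
So if $\nu$ is small enough in terms of $\sigma$, then
$$|\Gamma_a|,\,|\Gamma_b|\le\sigma/2,\qquad\Gamma_{ab}\ge N(N-1)-\sigma/2 .$$
It follows that $H_a,H_b\ge1+\sigma/2+y$. Since $2N-N^2\le1$,
$$H_{ab}\le N+2y+y^2-N(N-1)+\frac\sigma2\le(1+y)^2+\frac\sigma2\le H_aH_b .$$
Thus $u=1-e^{-H}$ satisfies $u_a\ge0$ and $u_{ab}=e^{-H}(H_{ab}-H_aH_b)\le0$ on $\Omega$. Also $H(x)\ge x(W)$ on $\Omega$, because $H(0)=0$ and every $H_a\ge1$.

*Truncation.* Put $G(S)=\min\{1-\sigma,\,u(\mathbf 1_S/Q)\}$ if $|S|\le(L+2)Q$, and $G(S)=1-\sigma$ otherwise. Then $G(S)=1-\sigma$ whenever $|S|\ge LQ$.

Monotonicity and submodularity can be checked on the four sets $S$, $S\cup\{a\}$, $S\cup\{b\}$ and $S\cup\{a,b\}$. If $|S|\ge LQ$, all four values are equal. Otherwise all four sets correspond to points of $\Omega$, and truncating a monotone submodular function by a constant preserves both properties.

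*Values.* At $x=\mathbf 1_P/Q$ we have $\Gamma=0$ and $H=1+\sigma+h(1)=L+2\sigma$. This proves (1). If $S$ touches no member, then either $|S|>LQ$ or $H(\mathbf 1_S/Q)=(1+\sigma)|S|/Q$. Both cases give (2). Sets of size at most one touch no member, so (2) implies (3). ∎

### C.3 Codes with separated local views

Call $\mathcal C:[M]^k\to\Sigma^\kappa$ *$(Q,\nu)$-separated* if, for each $i$, there is a partition of $[\kappa]$ into blocks of size $Q$ with the following property. On each block, any two codewords $\mathcal C(\theta)$ and $\mathcal C(\theta')$ either agree in at most $\nu Q$ positions, or agree everywhere and have $\theta_i=\theta_i'$.

**Lemma 7.** Fix $\nu\in(0,1)$ and $M_0\ge2$. For all large $k$ there are $(Q,\nu)$-separated codes of each of the following kinds, where $Q\ge1/\nu$, and $M\ge M_0$ and $|\Sigma|$ are constants:

1. $Q$ is constant and $\kappa\le\exp(\exp(O(\sqrt{\log k\log\log k})))$.
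2. $Q=\kappa=O(k)$.

*Proof.* (1) We use the matching vector code of Efremenko (2012). Distance within its local views was also exploited by Dvir et al. (2011) and Ben-Aroya et al. (2010).

Let $Q=p_1p_2$ for distinct primes $p_1,p_2\ge2/\nu$. Let $e_1,e_2\in\mathbb Z_Q$ have residues $(1,0)$ and $(0,1)$ modulo $(p_1,p_2)$. Grolmusz (2000) gives vectors $u_i,v_i\in\mathbb Z_Q^\ell$ for $i\in[k]$, with $\ell=\exp(O(\sqrt{\log k\log\log k}))$, such that
$$\langle u_i,v_i\rangle=0,\qquad\langle u_j,v_i\rangle\in\{e_1,\,e_2,\,e_1+e_2\}\quad(j\ne i).$$
By appending $0$ to each $u_i$ and $1$ to each $v_i$, we may assume that every $v_i$ has order $Q$.

Let $\Sigma$ be a finite field of size $M\ge M_0$ containing an element $\omega$ of order $Q$, and identify $[M]$ with $\Sigma$. Index the positions by $z\in\mathbb Z_Q^\ell$ and set
$$\mathcal C(\theta)_z=\sum_j\theta_j\,\omega^{\langle u_j,z\rangle}.$$
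The blocks for $i$ are the cosets $\{z+tv_i:t\in\mathbb Z_Q\}$.

As $t$ varies, $(X,Y)=(\omega^{te_1},\omega^{te_2})$ runs once over a $p_1\times p_2$ grid. On the block, the codeword has the form $c_0+c_1X+c_2Y+c_3XY$, with $c_0=\theta_i\omega^{\langle u_i,z\rangle}$. Equal polynomials thus have equal $\theta_i$. Distinct ones agree on at most a fraction $1/p_1+1/p_2\le\nu$ of the grid.

(2) Take $M=\lceil M_0\rceil$, $|\Sigma|=\lceil2/\nu\rceil$ and $\kappa=\lceil4k\nu^{-2}\log M\rceil$. Choose the codewords independently and uniformly. By Hoeffding's inequality, a given pair agrees in more than $\nu\kappa$ positions with probability at most $e^{-\nu^2\kappa/2}\le M^{-2k}$. A union bound over the pairs completes the proof. ∎

### C.4 Proof of Theorem 6

Let $\sigma=(\alpha-1+1/e)/6$, and take $J$ and $\nu$ from Lemma 6. Take either code from Lemma 7, with $M_0=J/\sigma$ and $k=\lfloor d/M\rfloor$. Assume $\gamma\le\sigma$ and put $\beta=\gamma/\sigma$.

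*The instance.* Let $U=[\kappa]\times\Sigma$, and identify each word with its graph in $U$. For a block $B$ of the $i$-th partition, let $\mathcal P_{i,B,s}$ consist of the restrictions to $B$ of the codewords with $\theta_i=s$. Let $G_{i,B,s}$ be the function that Lemma 6 gives for this family. Writing $S_B=S\cap(B\times\Sigma)$, define
$$F_{i,s}(S)=\frac{\beta Q}{2}\sum_BG_{i,B,s}(S_B).$$
This basis is $Q|\Sigma|$-local and has singleton values at most one. The graph of $\mathcal C(\theta)$ is feasible, so $\mathrm{OPT}\ge(1-\sigma)\beta\kappa/2$.

*Values of feasible sets.* Let $\pi_{i,s}(S)$ be the fraction of blocks $B$ for which $S_B$ touches a member of $\mathcal P_{i,B,s}$. For fixed $i$ and $B$, these families are disjoint across $s$, and their union satisfies the hypothesis of Lemma 6. Hence
$$\bar\pi_i(S):=\frac1M\sum_s\pi_{i,s}(S)\le\frac JM\le\sigma .$$
For feasible $S$, the average of $|S_B|/Q$ over the blocks is at most one. Lemma 6(2) and concavity give
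$$\frac{2}{\beta\kappa}F_{i,s}(S)\le1-e^{-1-\sigma}+\pi_{i,s}(S)\le1-\frac1e+2\sigma+\phi_{i,s}(S),$$
where $\phi_{i,s}=\pi_{i,s}-\bar\pi_i$.

*The sample bound.* An $(\alpha,\gamma)$-solution $\hat S$ satisfies
$$\frac{2}{\beta\kappa}f_\theta(\hat S)\ge\alpha(1-\sigma)-2\sigma\ge1-\frac1e+3\sigma .$$
So success implies $Z\ge\sigma$ in Lemma 4. All marginal gains lie in $[0,\beta]$, so we may take $v=\beta^2$. For $k\ge3/\sigma^2$, we obtain
$$T\ge\frac{k^2R^2\sigma^4}{9\gamma^2}=\Omega_\alpha\!\left(\frac{R^2d^2}{\gamma^2}\right).$$
Since $n=\kappa|\Sigma|$, the two codes of Lemma 7 give the two conditions of the theorem. ∎

## D Proof of Lemma 1

We use the exchange argument for D-optimal designs (see Madan et al., 2019). Work in the span of the finitely many vectors $\Delta\mathbf F(S,a)$, which has dimension $r\le d$. Choose $x_1,\dots,x_N$ among these vectors, with repetition allowed, to maximize the determinant of $A=\sum_jx_jx_j^\top$ on this span.

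Let $x$ be any marginal gain vector, and put $\ell=x^\top A^{-1}x$. Replacing $x_j$ by $x$ cannot increase the determinant, so
$$(1+\ell)(1-x_j^\top A^{-1}x_j)+(x^\top A^{-1}x_j)^2\le1 .$$
Summing over $j$ gives $(1+\ell)(N-r)+\ell\le N$. Hence $\ell\le r/(N-r+1)\le2d/N$.

Sample each $x_j$ once and let $\hat{\mathbf w}$ be the least-squares estimate. The error at $x$ is a linear combination of the independent noises, with coefficients $x^\top A^{-1}x_j$. The squares of these coefficients sum to $\ell$, which proves the first claim.

Each $\mathbf F(S)$ is a sum of $|S|$ marginal gain vectors. By the triangle inequality, the error at $S$ is $|S|R\sqrt{2d/N}$-sub-Gaussian. A union bound over $\mathcal S$ proves the second claim. ∎
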